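# On selecting a well conditioned sub-matrix of a matrix: the limits of approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a matrix $A$ with $n$ columns, we study the selection of a sub-matrix $C$ of $k$ columns such that (i) its smallest singular value is maximum, (ii) its condition number is minimum, or (iii) the spectral norm of $A-CC^+A$ is minimum. Çivril and Magdon-Ismail proved that the first two problems are NP-hard, and the published inapproximability factors are constants. We prove that all three are NP-hard to approximate within $n^{1/2-\epsilon}$. We then identify their approximation thresholds. Let $t(n)$ be the least number such that every matrix with $n$ rows and orthonormal columns has a maximal square sub-matrix whose inverse has norm at most $t(n)$. Goreinov, Tyrtyshnikov and Zamarashkin conjectured that $t(n)=\sqrt n$. Suppose that a basis is to be selected, and assume the Exponential Time Hypothesis. Whether or not their conjecture holds, the best factor within which the optimal value can be approximated in polynomial time is $\Theta(t(k))$ for (i), and $\sqrt k\,t(k)$ up to a polylogarithmic factor for (ii). In particular, the best condition number cannot be approximated within $k/\log^c k$ for some constant $c$.

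*Keywords:* Subset selection; Condition number; Rank revealing QR factorization; Inapproximability

## 1. Introduction

We begin with an example. Let $\mathbf 1\in\mathbb R^N$ be the all-ones vector, and split each standard basis vector as

$$e_i=u_i+u_i',\qquad u_i=\tfrac1N\mathbf 1,\qquad u_i'=e_i-\tfrac1N\mathbf 1 .$$

The vectors $u_i'$ lie in a hyperplane. A basis selected from these $2N$ vectors must therefore contain some $u_i$, and its smallest singular value is at most $1/\sqrt N$. If we were allowed to add $u_i$ to $u_i'$, we would have an orthonormal basis. We will show that permission to add two columns can be made to depend on solving a hard problem. This turns *every* matrix with orthonormal rows and no well conditioned basis into a hardness result of the same strength.

Given $A\in\mathbb R^{m\times n}$ and $k\le\operatorname{rank}(A)$, we consider three ways of choosing a sub-matrix $C\in\mathbb R^{m\times k}$:

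(i) MaxMinSingularValue: maximize $\sigma_k(C)$;

(ii) MinSingularSubset: minimize $\kappa(C)=\sigma_1(C)/\sigma_k(C)$;

(iii) MinResidual: minimize $\|A-CC^+A\|_2$.

The first two names are those of Çivril and Magdon-Ismail [4]. We first recall how these problems arise and what is known about them.

### 1.1. Rank revealing QR factorizations

In a pivoted QR factorization whose first $k$ columns form $C$, objectives (i) and (iii) are $\sigma_{\min}(R_{11})$ and $\sigma_{\max}(R_{22})$. A rank revealing factorization tries to optimize these two quantities [3]. Its best possible worst-case guarantee is governed by the following function.

**Definition 1.** For an orthogonal projector $P\in\mathbb R^{N\times N}$ of rank $r\ge1$, let $\beta(P)$ be the largest value of $\sigma_r$ over all sub-matrices formed by $r$ columns of $P$. Let $t(N)$ be the maximum of $1/\beta(P)$ over all such $P$, of all ranks.

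If $P=UU^T$ with $U^TU=I_r$, then $1/\beta(P)$ is the least norm of the inverse of an $r\times r$ sub-matrix of $U$. The function $t$ is non-decreasing, and

$$\sqrt N\le t(N)\le N .$$

The lower bound is attained by $P=\mathbf 1\mathbf 1^T/N$. The upper bound follows from the bound $\sqrt{r(N-r)+1}$ for a sub-matrix of maximum volume [12,14]. Goreinov, Tyrtyshnikov and Zamarashkin [12] conjectured that $t(N)=\sqrt N$. We call this the GTZ conjecture. It has recently been proved for rank two [20].

**Theorem 2** ([11,12,14]). *For $A\in\mathbb R^{m\times n}$ and $k<n$, there are $k$ columns $C$ with $\sigma_k(C)\ge\sigma_k(A)/t(n)$ and $\|A-CC^+A\|_2\le t(n)\,\sigma_{k+1}(A)$.*

Every choice of $C$ has $\sigma_k(C)\le\sigma_k(A)$ and residual at least $\sigma_{k+1}(A)$. Hence the singular values of $A$ approximate the optimal values of (i) and (iii) within $t(n)$. One would hope to do much better on matrices that contain a very good choice of columns. Our results show that this hope fails.

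### 1.2. Approximability of subset selection

Çivril and Magdon-Ismail [4] proved that (i) and (ii) are NP-hard, with inapproximability factors bounded by a constant. For their volume objective, the approximation factor was later determined to be $2^{\Theta(k)}$ [5,18]. There has been no comparable progress on (i) and (ii). The recent study of Ipsen and Saibaba [16] gives constant factors, such as $\sqrt{3/2}$ for (i), and lists no hardness result for (iii). Bansal and Xu [1] obtain very strong hardness for (i) under additional partition constraints. Without such constraints, local volume maximization [13] already gives polynomial approximation factors.

When $k=m$, problem (i) is E-optimal design with the smallest possible budget. Lau, Wang and Zhou [17] note that the gap of its semidefinite relaxation, measured in $\sigma_k$, lies between $\sqrt k$ and $k$, and they ask for its true order.

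### 1.3. Our contributions

We prove the following, for every fixed $\epsilon>0$.

(i) All three problems are NP-hard to approximate within $n^{1/2-\epsilon}$. For the first two, this holds even if $k=m$, all columns have norm between 1 and 3, and some basis has condition number $O(k^\epsilon)$.

(ii) Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, the factor can be raised to $t(n)/n^\epsilon$. So the estimates of Theorem 2 are essentially the best possible.

(iii) Under the Exponential Time Hypothesis (ETH), MaxMinSingularValue with $k=m$ cannot be approximated within $o(t(k))$. The semidefinite relaxation achieves $O(t(k))$.

(iv) Under ETH, MinSingularSubset with $k=m$ cannot be approximated within $\sqrt k\,t(k)/\log^ck$, for some constant $c$. The factor $O(\sqrt k\,t(k))$ is achievable.

If the GTZ conjecture holds, the last two thresholds are $\sqrt k$ and essentially $k$. Conversely, under ETH, any $O(\sqrt k)$-approximation for MaxMinSingularValue would prove the conjecture up to a constant factor. In tying a threshold to an unknown extremal quantity, our results resemble that of Raghavendra and Steurer on the Grothendieck constant [19]. The methods are unrelated.

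### 1.4. Preliminaries and notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $A_S$ for the columns of $A$ indexed by $S$. Inputs are rational.

To approximate a problem within $\rho$ means to compute, in polynomial time, a bound on its optimal value that is off by a factor of at most $\rho$. Our hardness results are gap reductions, so they also apply to algorithms that return a sub-matrix. Our upper bounds concern the value; see Section 4.

ETH states that for some $\delta>0$, satisfiability of 3-CNF formulas with $\nu$ clauses cannot be decided in time $O(2^{\delta\nu})$ [15].

We need two properties of $t$.

**Lemma 3.** *There are constants $c_1,c_2$ such that $t(N')\le c_1(N'/N)^{c_2}\,t(N)$ for all $N'\ge N$.*

**Proof.** It suffices to show that $t(N)\le7\,t(N-\ell)$ for $N\ge16$ and $\ell=\lfloor N/8\rfloor$, and then iterate.

If an orthogonal matrix $Q$ is partitioned with square diagonal blocks, then $\sigma_{\min}(Q_{11})^2=1-\|Q_{21}\|^2=\sigma_{\min}(Q_{22})^2$. Hence $\beta(P)=\beta(I-P)$ when $P\ne I$, and we may assume $r\ge N/2$.

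The rows $v_i$ of $U$ satisfy $\sum_iv_iv_i^T=I_r$. By restricted invertibility [21], any such family of $N$ vectors contains $\lfloor r/4\rfloor$ vectors whose smallest singular value is at least $\sqrt{r/4N}\ge1/\sqrt8$. Keep $\ell$ of these. Project the other $N-\ell$ vectors onto the orthogonal complement of their span. The outer products of the projections sum to the identity on that complement, so some $r-\ell$ of the projections form a matrix $Z$ with $\|Z^{-1}\|\le t(N-\ell)$.

In a suitable orthonormal basis, the $r$ selected vectors form $\begin{pmatrix}X&Y\\0&Z\end{pmatrix}$, with $\|X^{-1}\|\le\sqrt8$ and $\|Y\|\le1$. Its inverse has norm at most $(2\sqrt8+1)\,t(N-\ell)$. □

**Lemma 4.** *For every $N$ there is a rational $N\times N$ orthogonal projector $P_N$, of bit size polynomial in $N$, with $\beta(P_N)\le2/t(N)$. It can be found in time $2^{O(N^2\log N)}$.*

**Proof.** Round the entries of an extremal $U$ to multiples of $1/(100N^2)$. The projector onto the column space changes by at most $1/(100N)$ in norm, and so $\beta$ changes by at most that amount. Since $1/t(N)\ge1/N$, an exhaustive search over this grid finds a suitable projector. □

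### 1.5. Organization of the paper

Section 2 contains the hardness results, and Section 3 gives the matching upper bounds. Section 4 discusses what remains open.

## 2. Hardness of selecting a well conditioned sub-matrix

All the matrices that we construct for problems (i) and (ii) have exactly $k$ rows. They have rank $k$ when the source instance is true, so a matrix of smaller rank can be rejected at once.

### 2.1. Switches

**Definition 5.** A *switch* is a matrix $H$ with $q$ rows and two distinguished columns, the *entry* and the *exit*. For a coefficient vector $y$, let $a(y)$ and $b(y)$ be the coefficients of these two columns. A *setting* is a set $S$ of $q+1$ columns of rank $q$. Its *flow* is the non-zero vector $y$ supported on $S$ with $Hy=0$, which is unique up to scaling.

A setting is *open* if its flow can be scaled so that $a(y)=b(y)=1$. The switch is *$N$-closed* if the flow of every setting satisfies $a(y)=0$ or $|b(y)|\le|a(y)|/N$.

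Given a switch $H$ and an $N\times N$ orthogonal projector $P$ of rank $r\ge1$, we define a matrix $A(P,H)$ with $k=N(q+1)$ rows. Place $N$ copies of $H$ block-diagonally, and append $N$ *shared* rows. In the shared rows, the entry of copy $i$ equals $(I-P)e_i$, the exit of copy $i$ equals $Pe_i$, and all other columns vanish.

For $y=(y_1,\dots,y_N)$, put $a=(a(y_i))_i$ and $b=(b(y_i))_i$. Then

$$A(P,H)\,y=\big(Hy_1,\ \dots,\ Hy_N,\ (I-P)a+Pb\big).\tag{1}$$

The last component has norm at most $\|y\|$, because its two summands are orthogonal.

**Lemma 6.** *Suppose that $H$ has an open setting $S$, with flow $y^\circ$ scaled so that $a(y^\circ)=b(y^\circ)=1$. Let $\omega=\sigma_q(H_S)$. Then $A(P,H)$ has $k$ columns $C$ with*

$$\sigma_k(C)\ge\frac1{\|y^\circ\|(1+2/\omega)},\qquad\sigma_1(C)\le1+\|H_S\|.$$

**Proof.** Select $S$ in every copy. The bound on $\sigma_1$ follows from (1).

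Let $y$ be supported on the selected columns, with $\|Cy\|=1$. Write $y_i=\alpha_iy^\circ+w_i$ with $w_i\perp y^\circ$, and let $w=(w_1,\dots,w_N)$. The first $N$ components of (1) give $\|w\|\le1/\omega$. Since $(I-P)\alpha+P\alpha=\alpha$, the last component is $\alpha$ plus a vector of norm at most $\|w\|$. Hence $\|\alpha\|\le1+1/\omega$, and

$$\|y\|\le\|y^\circ\|\|\alpha\|+\|w\|\le\|y^\circ\|(1+2/\omega).\qquad\square$$

**Lemma 7.** *If $H$ is $N$-closed, then every set $C$ of $k$ columns of $A(P,H)$ has $\sigma_k(C)\le\beta(P)$.*

**Proof.** We may assume that $C$ is nonsingular. Then the columns $S_i$ selected in copy $i$ have rank $q$ in $H$. The vectors supported on $S_i$ and annihilated by $H$ form a space $\mathcal K_i$ of dimension $d_i=|S_i|-q$, and $\sum_id_i=N$. By (1) and nonsingularity, the map $y\mapsto(a(y),b(y))$ is injective on $\mathcal K_i$. In particular, $d_i\le2$.

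Let $B$ be the set of $i$ for which the image of $\mathcal K_i$ contains $(0,1)$. Let $B'$ be the set of $i$ for which it contains a point $(1,\tau_i)$ with $|\tau_i|\le1/N$. An index with $d_i=2$ lies in both sets. An index with $d_i=1$ lies in exactly one, because $H$ is $N$-closed. Thus $|B|+|B'|=N$. There are two cases.

(i) $|B|\ge r$. By the definition of $\beta$, some unit vector $b$ supported on $B$ has $\|Pb\|\le\beta(P)$. Choose $y_i\in\mathcal K_i$ with image $(0,b_i)$. Then $\|y\|\ge1$ and $\|Cy\|=\|Pb\|\le\beta(P)$.

(ii) $|B|<r$. Then $|B'|>\operatorname{rank}(I-P)$, so some unit vector $a$ supported on $B'$ has $(I-P)a=0$. Choose $y_i\in\mathcal K_i$ with image $(a_i,\tau_ia_i)$ for $i\in B'$, and $y_i=0$ otherwise. Then $\|y\|\ge1$ and $\|Cy\|\le1/N\le\beta(P)$. □

It remains to build switches for which it is hard to tell whether they can be opened.

### 2.2. NP-hardness

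**Theorem 8.** *Fix $\epsilon>0$. Given $A\in\mathbb Q^{k\times n}$ with $k<n\le k^{1+\epsilon}$ and all column norms in $[1,3]$, it is NP-hard to distinguish between the following cases:*

*(a) some $k$ columns have $\sigma_k(C)\ge k^{-\epsilon}$ and $\sigma_1(C)\le4$;*

*(b) every $k$ columns have $\sigma_k(C)\le k^{-1/2+\epsilon}$.*

*If the bound in (b) is replaced by $k^\epsilon/t(n)$, the cases cannot be distinguished in polynomial time unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

**Proof.** We reduce from the following NP-complete problem [10].

*Problem:* **Directed Hamiltonian path**
*Instance:* A simple digraph $G$ on $s$ vertices, with distinct start and end vertices.
*Question:* Is there a directed path from the start to the end that visits every vertex exactly once?

We may assume that $s$ is large and that $G$ has at least $s$ arcs. Let $N=s^c$, where the integer $c$ depends only on $\epsilon$. Put $\gamma=1+1/s$ and $h=s\lceil\log_2N\rceil$, so that $\gamma^h\ge N$.

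Take $h$ copies of $G$ and give every arc the *gain* $\gamma$. Join the end of each copy to the start of the next by an arc of gain $\gamma^{-(s-1)}$. Join the end of the last copy in the same way to a new vertex, the *sink*. The start of the first copy is the *source*.

The switch $H$ has one row for each of these $q=hs+1$ vertices. An arc $(u,v)$ of gain $g$ gives the column $ge_v-e_u$. The entry is $e_{\rm source}$ and the exit is $-e_{\rm sink}$.

Consider a simple path from the source to the sink, which may use arcs in either direction. Together with the entry and the exit, it supports a solution of $Hy=0$ with $a(y)=1$. The value $b(y)$ is the product of the gains along the path, where an arc traversed backwards contributes the reciprocal of its gain.

Suppose that the instance is true. Use the Hamiltonian path in every copy. The resulting $q-1$ arcs, the entry and the exit form an open setting $S$. All coefficients of its flow lie in $[1,3]$, so $\|y^\circ\|\le3\sqrt{q+1}$. Deleting the entry from $H_S$ leaves a square bidiagonal matrix. The non-zero elements of its inverse are, up to sign, products of consecutive gains, and these are at most 3. Hence $\omega\ge1/(3q)$. Also $\|H_S\|\le3$. For any $P$, Lemma 6 gives

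$$\sigma_k(C)\ge\frac1{18(q+1)^{3/2}},\qquad\sigma_1(C)\le4.$$

Suppose that the instance is false. Let $y$ be the flow of a setting, with $a(y)\ne0$ and $b(y)\ne0$. The arcs in the support of $y$ connect the source to the sink. Otherwise, restricting $y$ to the component of the source would give a second, independent solution. So the support contains a simple path from the source to the sink, and by uniqueness $y$ is a multiple of the solution carried by this path.

The path crosses every joining arc forwards. Inside each copy it uses at most $s-2$ arcs forwards, since it is not a directed Hamiltonian path there. Therefore $|b(y)|\le\gamma^{-h}|a(y)|\le|a(y)|/N$. So $H$ is $N$-closed, and Lemma 7 gives $\sigma_k(C)\le\beta(P)$ for every $C$.

We have $N\le k<n\le s^4N$, and the column norms lie in $[1,3]$. For $c$ large enough, the first statement follows by taking $P=\mathbf 1\mathbf 1^T/N$, for which $\beta(P)=N^{-1/2}$. For the second, take $P=P_N$ as advice. By Lemmas 3 and 4, $\beta(P_N)\le2c_1s^{4c_2}/t(n)\le k^\epsilon/t(n)$. □

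**Theorem 9.** *For every $\epsilon>0$, MaxMinSingularValue, MinSingularSubset and MinResidual are NP-hard to approximate within $n^{1/2-\epsilon}$. They cannot be approximated within $t(n)/n^\epsilon$ unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

**Proof.** For the first two problems, apply Theorem 8 with a smaller $\epsilon$, noting that $\sigma_1(C)\ge1$ for every $C$.

For MinResidual, let

$$W=A^TA+n^{-2}I,\qquad A'=\begin{pmatrix}A\\n^{-1}I\end{pmatrix}W^{-1},$$

so that $A'^TA'=W^{-1}$. Ask for $n-k$ columns of $A'$, and let $S$ index the $k$ columns that are not selected. The Gram matrix of their residuals is a Schur complement in $W^{-1}$. It equals the inverse of the principal sub-matrix of $W$ indexed by $S$. The residual therefore has norm $(\sigma_k(A_S)^2+n^{-2})^{-1/2}$, and the gap is preserved up to a factor $\sqrt2$. □

### 2.3. The threshold for MaxMinSingularValue

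The factor $k^\epsilon$ lost above comes from the number of rows of the switch. Under ETH, we can trade rows for columns.

**Lemma 10.** *Given a 3-CNF formula $\psi$ with $\nu$ clauses, an integer $s\le\nu$ and a rational $N\times N$ orthogonal projector $P\ne0$, one can construct a matrix with $k=N(s+2)$ rows such that:*

*(a) if $\psi$ is satisfiable, some $k$ columns have $\sigma_k(C)\ge1/(3\sqrt{s+2})$;*

*(b) otherwise, every $k$ columns have $\sigma_k(C)\le\beta(P)$.*

*The running time is $2^{O(\nu/s)}$ times a polynomial in $\nu$ and the size of $P$.*

**Proof.** The standard reduction turns $\psi$ into a subset sum instance with $O(\nu)$ integers of $O(\nu)$ bits. Split the integers evenly into $s$ groups. Let $\Lambda_j$ be the set of subset sums of group $j$, and subtract the target from every element of $\Lambda_1$. Then $\psi$ is satisfiable if and only if there are $w_j\in\Lambda_j$ with $\sum_jw_j=0$.

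Let $H$ be the coefficient matrix of the $q=s+1$ homogeneous equations

$$\sum_{w\in\Lambda_j}x_{j,w}=b\quad(1\le j\le s),\qquad a=b+(N+1)\sum_{j=1}^s\sum_{w\in\Lambda_j}w\,x_{j,w}.$$

The columns of $a$ and $b$ are the entry and the exit.

Consider a setting whose flow has $a\ne0$ and $b\ne0$. It contains the entry, the exit, and at least one column for each $j$. As it has $s+2$ columns, it contains exactly one column $(j,w_j)$ for each $j$. Hence

$$a=b\Big(1+(N+1)\sum_jw_j\Big).$$

If $\psi$ is unsatisfiable, then $|a|\ge N|b|$, so $H$ is $N$-closed. If $\psi$ is satisfiable, a choice with $\sum_jw_j=0$ gives an open setting whose flow consists of $s+2$ ones.

For every setting $S$, the determinant of $H_SH_S^T$ is a positive integer, so $\sigma_q(H_S)\ge\|H\|_F^{-q}$. Multiplying $H$ by an integer at least $\|H\|_F^q$ leaves the flows unchanged and makes $\omega\ge1$. Now apply Lemmas 6 and 7 to $A(P,H)$. □

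**Theorem 11.** *Under ETH, MaxMinSingularValue cannot be approximated within any factor $\rho(k)=o(t(k))$, even when $k=m$. In particular, it cannot be approximated within $o(\sqrt k)$.*

**Proof.** Suppose that there is such an algorithm, and fix a constant $s$. With $P=P_N$, the gap in Lemma 10 is at least $t(N)/(6\sqrt{s+2})$. By Lemma 3, this is at least $t(k)$ divided by a function of $s$ alone. So for some constant $N$ the gap exceeds $\rho(k)$.

Build this fixed $P_N$ into the reduction. We can then decide satisfiability in time $2^{O(\nu/s)}\operatorname{poly}(\nu)$, where the constant in the exponent does not depend on $s$. For large $s$ this contradicts ETH. □

### 2.4. The threshold for MinSingularSubset

The condition number is harder by a further factor of about $\sqrt k$. We will make $\sigma_1$ count the selected columns of a certain kind, while $\sigma_k$ forces those columns to be linearly dependent in an auxiliary matrix. Bansal and Xu [1] also use the representation of a target vector to control $\sigma_k$, with partition constraints limiting the selection. We need the following lemma, which is proved in Section 2.5.

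**Lemma 12.** *Given a 3-CNF formula $\psi$ with $\nu$ clauses, $\nu$ large, one can compute in time $2^{o(\nu)}$ an integer matrix $E$ with $L=\lfloor\nu^{1/3}\rfloor$ rows and an integer $K$ with $\log\nu\le K\le(\log\nu)^{O(1)}$, such that:*

*(a) if $\psi$ is satisfiable, some $K$ columns of $E$ form a matrix whose kernel is spanned by $\mathbf 1$;*

*(b) otherwise, every set of at most $L$ columns of $E$ is linearly independent.*

**Theorem 13.** *There is a constant $c$ such that, under ETH, MinSingularSubset cannot be approximated within $\sqrt k\,t(k)/\log^ck$, even when $k=m$. In particular, it cannot be approximated within $k/\log^ck$.*

**Proof.** Take $E$, $L$ and $K$ from Lemma 12. Let $M$ be a positive integer bounding the column norms of $E$, and let

$$D=\begin{pmatrix}M\mathbf 1^T&M&0\\E&0&I_L\\\mathbf 1^T&0&0\end{pmatrix}.$$

Call the three groups of columns the *main* columns, the *anchor* and the *fillers*. Put $\Gamma=(L+2)(2M)^{L+2}$. By Cramer's rule and Hadamard's inequality, every basis $C_0$ of columns of $D$ has $\|C_0^{-1}\|_F\le\Gamma$, and each non-zero element of $C_0^{-1}$ has absolute value at least $1/\Gamma$.

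Let $A_2$ be the matrix of Lemma 10 for the same formula, with $s=K$ and $P=P_L$. Write $\beta=\beta(P_L)$. Choose a rational $\delta>0$, of bit size $2^{o(\nu)}$, with $\delta\le1/(\Gamma^2L^2\|A_2\|_F)$. Put $\mu=\delta/\Gamma$. Obtain $A_1$ from $D$ by multiplying the last row and the fillers by $\delta$. The instance is

$$A=\begin{pmatrix}A_1&0\\0&\mu A_2\end{pmatrix},\qquad k=L+2+L(K+2).$$

It is constructed in time $2^{o(\nu)}$. This includes the search for $P_L$, since $L^2\log L=o(\nu)$.

A basis $C$ of $A$ consists of a basis $C_1$ of $A_1$ and a basis of $\mu A_2$. Let $C_0$ be the basis of $D$ corresponding to $C_1$. Then $C_1^{-1}$ is obtained from $C_0^{-1}$ by dividing the last column by $\delta$ and the filler rows by $\delta$.

Suppose that $\psi$ is satisfiable. Select the $K$ main columns given by Lemma 12(a) and the anchor. Add $L-K+1$ fillers that complete those $K$ columns of $E$ to a spanning set of $\mathbb R^L$. This is a basis: in any dependency the filler coefficients vanish and the main coefficients are equal, and the last and first rows then force all coefficients to be zero.

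The last column of $C_0^{-1}$ equals $1/K$ on the main columns, $-1$ on the anchor and $0$ on the fillers. So no non-zero element is divided by $\delta$ twice, and $\sigma_{\min}(C_1)\ge\delta/\Gamma=\mu$. Also $\|C_1\|\le3M\sqrt{K+1}$ and $\|\mu A_2\|\le1$. Using Lemma 10(a) in the second block, we get

$$\kappa(C)\le9M(K+2)/\mu.\tag{2}$$

Suppose that $\psi$ is unsatisfiable, and let $C$ be any basis. Then $\sigma_1(C)\ge M$, and $\sigma_k(C)\le\mu\beta$ by Lemma 10(b). There are two cases.

(i) More than $L$ main columns are selected. The first row gives $\sigma_1(C)\ge M\sqrt L$.

(ii) At most $L$ main columns are selected. Then the last column of $C_0^{-1}$ is non-zero on some filler. Otherwise its main part $y$ would satisfy $Ey=0$ and $\mathbf 1^Ty=1$, contrary to Lemma 12(b). Since $\beta\ge1/L$, it follows that $\sigma_k(C)\le\Gamma\delta^2\le\mu/L^2\le\mu\beta/\sqrt L$.

In both cases,

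$$\kappa(C)\ge\frac{M\sqrt L}{\mu\beta}\ge\frac{M\sqrt L\,t(L)}{2\mu}.\tag{3}$$

The gap between (2) and (3) is $\sqrt L\,t(L)/(18(K+2))$. We have $k\le L(K+3)+2$ and $K\le(\log k)^{O(1)}$. By Lemma 3, the gap exceeds $\sqrt k\,t(k)/\log^ck$ for a suitable $c$. An algorithm with that factor would decide $\psi$ in time $2^{o(\nu)}$. □

### 2.5. Small dependent sets of columns

We now prove Lemma 12. The columns will be assignments to pseudorandom sets of clauses, as in the reduction of Dinur and Manurangsi [8]. Their analysis concerns one assignment per set. A linear dependency may use far more assignments than there are sets, and assignments to the same set may cancel each other. We therefore need a different agreement argument. It uses the idea, due to Cohen [6], of tracking the first reachable vertex in a random order.

**Definition 14.** A *colored graph* is a loopless multigraph on at most $L$ vertices with the following data. Each vertex $p$ has a color $\chi(p)\in[K]$. Each edge carries a set of two colors that includes the colors of both its ends. For an end $p$ of an edge $e$, let $o(e,p)$ be the color in this set other than $\chi(p)$. For every $p$ and every color $v$, at most two edges $e$ at $p$ may have $o(e,p)=v$.

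For $T\subseteq[K]$, let $R_T(p)$ be the set of vertices reachable from $p$, including $p$, by walks that leave each vertex $p'$ along an edge $e$ with $o(e,p')\in T$. Given an ordering of the vertices, let $z_T(p)$ be the first vertex of $R_T(p)$.

We say that $T$ *cuts* an edge $pp'$ if $z_T(p)\ne z_T(p')$, and *separates* it if $R_T(p)\cap R_T(p')=\emptyset$. An edge separated by $T$ is separated, and hence cut, by every subset of $T$.

Let $T_j$ be the set of colors seen in the first $j$ terms of a sequence of independent uniform draws from $[K]$.

**Lemma 15.** *Order the $\ell$ vertices of a colored graph uniformly at random, independently of the draws. Then*

$$\sum_{j\ge0}\mathbb E[\text{number of edges cut by }T_j]\le2K\ell\ln L.$$

**Proof.** Fix $p$, and first condition on the draws. The sets $R_{T_j}(p)$ increase with $j$. When the size grows from $i$ to $i'$, the first vertex changes with probability $(i'-i)/i'\le\ln(i'/i)$. So the expected number of changes of $z_{T_j}(p)$ is at most $\ln L$.

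Now condition instead on the ordering and on the first $j$ draws. Let $f_j(p)$ count the edges $e=pp'$ for which $z_{T_j}(p')$ precedes $z_{T_j}(p)$. If the next draw is $o(e,p)$ for such an edge, then $z(p)$ changes. These edges give at least $f_j(p)/2$ distinct colors, so a change has probability at least $f_j(p)/(2K)$.

Hence $\sum_j\mathbb Ef_j(p)\le2K\ln L$. Each cut edge is counted at exactly one of its ends, and summing over $p$ gives the result. □

**Proof of Lemma 12.** We use the quasi-linear PCP theorem [2,7], in the form stated in [8, Theorem 6]. For some constants $c_0,\Delta,\epsilon_0>0$, it transforms $\psi$ in polynomial time into a 3-CNF formula $\psi'$ with $\nu'=O(\nu\log^{c_0}\nu)$ clauses, in which each variable occurs in at most $\Delta$ clauses. If $\psi$ is satisfiable, so is $\psi'$. Otherwise, every assignment violates at least $\epsilon_0\nu'$ clauses. Taking disjoint copies if necessary, we assume $\nu'\ge\nu$. Set

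$$g=\lceil\log^{c_0+1}\nu\rceil,\qquad K=g^6,\qquad h=g^5,\qquad\eta=32/g^4,\qquad\theta=\eta^2.$$

Let $\mathcal D$ be the distribution of $T_j$ when $j$ is uniform in $\{2h,\dots,3h-1\}$.

*Assigning colors to clauses.* Consider the following events about a set $T\subseteq[K]$:

- $T$ cuts a given edge of a given ordered colored graph;
- $T$ separates a given edge of a given colored graph;
- $T$ is disjoint from a given set of colors.

There are $2^{L(\log\nu)^{O(1)}}$ such events. By Hoeffding's inequality and a union bound, there is a list of $L^2$ sets in which each event has frequency within $\theta$ of its probability under $\mathcal D$. Exhaustive search finds such a list in time $2^{L^2(\log\nu)^{O(1)}}=2^{o(\nu)}$.

Assign the sets of this list cyclically to the clauses of $\psi'$. Since $L^2/\nu'\le\theta$, we obtain:

(∗) *For each of the events, the fraction of clauses whose set satisfies it is within $2\theta$ of its probability under $\mathcal D$.*

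A color *owns* the clauses whose set contains it. Let $X_u$ be the set of variables in the clauses owned by $u$. A *label* of color $u$ is an assignment to $X_u$ that satisfies those clauses. By (∗), $|X_u|\le3\nu'(3/g+2\theta)=o(\nu)$.

Put $d=9\theta\nu'$. By greedy graph coloring, partition the labels of each color into at most $(3\nu'+1)^d$ classes, so that two distinct labels in the same class differ on more than $d$ variables. A *guess* is a choice of one class for each color. There are $2^{o(\nu)}$ guesses, since $Kd\log(3\nu'+1)=O(\nu/g)$.

*The matrix.* A *feature* is a triple $(u,v,\xi)$, where $u<v$ are colors and $\xi$ is an assignment to $X_u\cap X_v$. A label *has* this feature if its color is $u$ or $v$ and it restricts to $\xi$. Every label has exactly $K-1$ features.

For each guess, form a matrix with one row per feature and one column per label in the chosen classes. In row $(u,v,\xi)$, a label having that feature gets $+1$ if its color is $u$ and $-1$ if its color is $v$. All other elements are zero. Let $F$ be the block-diagonal sum of these matrices. We first prove (a) and (b) for $F$.

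*Completeness.* The restrictions of a satisfying assignment give one label of each color, and these $K$ labels lie in a common block. On their columns, the equations $Fy=0$ read $y_u=y_v$ for all $u<v$. This proves (a).

*Soundness.* Let $\psi$ be unsatisfiable, and suppose that there is a minimal dependent set of $\ell\le L$ columns. It lies in one block. Every feature of one of its labels is a feature of at least two of its labels.

For each such feature $(u,v,\xi)$, join the labels that have it along a path, and let the edges of this path carry $\{u,v\}$. This gives a colored graph with at least $\ell(K-1)/2\ge\ell K/4$ edges. The ends of an edge carrying $\{u,v\}$ agree on $X_u\cap X_v$. Induction along a walk therefore gives:

(∗∗) *Let a variable $x\in X_{\chi(p)}$ occur in a clause with set $T$. Then every label in $R_T(p)$ assigns $x$, and gives it the same value as $p$.*

Apply Lemma 15 to the times $2h\le j<3h$. We can fix an ordering for which the probabilities $\pi_e=\Pr_{T\sim\mathcal D}[T\text{ cuts }e]$ satisfy

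$$\sum_e\pi_e\le2K\ell\ln L/h\le2\ell g^2.$$

Let $\pi'_e=\Pr[T_h\text{ separates }e]$. An edge separated by $T_h$ is cut at all times $0\le j<h$, so Lemma 15 also gives $\sum_e\pi'_e\le2\ell g^2$.

Call $e$ *good* if $\pi_e+\pi'_e\le\eta$. At most $4\ell g^2/\eta=\ell K/8$ edges are not good, so at least $\ell K/8$ edges are good. There are two cases.

(i) Some good edge $e$ joins two labels of the same color. A set drawn from $\mathcal D$ contains two independent copies of $T_h$, so it separates $e$ with probability at most $\eta^2=\theta$. By (∗), at most $3\theta\nu'$ clauses have a set that separates $e$. By (∗∗), the two labels can differ only on variables of these clauses. So they differ on at most $d$ variables. This is impossible for distinct labels in the same class.

(ii) Every good edge joins labels of different colors. Some vertex $p$ has at least $K/4$ good edges. They lead to vertices of at least $K/8\ge g^2$ distinct colors. Choose $g^2$ such neighbors $p_1,\dots,p_{g^2}$ with distinct colors.

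For each variable $x$, fix a clause containing it, and let $T(x)$ be the set of that clause. For each vertex $p'$, define a full assignment $w_{p'}$ as follows: $w_{p'}(x)$ is the value that the label $z_{T(x)}(p')$ gives to $x$, or 0 if that label does not assign $x$. By (∗∗), $w_{p'}$ extends $p'$. So it satisfies every clause owned by $\chi(p')$.

The assignments $w_p$ and $w_{p_i}$ can differ at $x$ only if $T(x)$ cuts the good edge between $p$ and $p_i$. By (∗), they differ on at most $3(\eta+2\theta)\nu'$ variables. Also by (∗), the fraction of clauses owned by none of the colors $\chi(p_i)$ is at most

$$(1-g^2/K)^{2h}+2\theta\le e^{-2g}+2\theta.$$

Hence the fraction of clauses violated by $w_p$ is at most

$$e^{-2g}+2\theta+3\Delta g^2(\eta+2\theta)=O(1/g^2).$$

This is less than $\epsilon_0$ for large $\nu$, a contradiction. So (b) holds for $F$.

*Reducing the number of rows.* We use the construction of Gabizon and Raz [9]. Let $F$ have $J=2^{o(\nu)}$ rows. Put $\zeta=L!\,J^L+2$, let $V=(\zeta^{ij})_{1\le i\le L,\,1\le j\le J}$, and set $E=VF$. This takes time $2^{o(\nu)}$.

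Take $r\le L$ independent columns of $F$, and regard them as polynomials $f_l(z)=\sum_jF_{jl}z^j$. Column operations make their degrees distinct. After these operations, the expansion of $\det(f_l(z^i))_{i,l\le r}$ has a unique term of highest degree, by the rearrangement inequality. So the original determinant is a non-zero integer polynomial in $z$.

Its coefficients are at most $L!\,J^L$ in absolute value, so it does not vanish at $\zeta$. Thus $V$ preserves the rank, and hence the kernel, of every set of at most $L$ columns of $F$. Properties (a) and (b) pass to $E$. □

## 3. Matching approximation algorithms

Theorem 2 already matches Theorem 9 for MaxMinSingularValue and MinResidual. We now match Theorems 11 and 13. Let $A=[a_1\cdots a_n]$ have $k$ rows and rank $k$. The dependence on $n$ is removed by a known rounding theorem.

**Theorem 16** ([17]). *Let $k'\ge k$ be an integer, and let $x\ge0$ satisfy $\sum_ix_i=k'$. One can find in deterministic polynomial time a matrix $A'$ of $k'$ columns of $A$, with repetitions allowed, such that*

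$$\sigma_k(A')^2\ge\Big(1-\sqrt{(k-1)/k'}\Big)^2\,\lambda_{\min}\Big(\sum_ix_ia_ia_i^T\Big).$$

**Algorithm 1: Estimate**

1. Maximize $\lambda_{\min}(\sum_ix_ia_ia_i^T)$ over $x\ge0$ with $\sum_ix_i=k$, to within a factor 4.
2. Apply Theorem 16 to $4x$, obtaining a matrix $A'$ with $4k$ columns.
3. Return $2\sigma_k(A')$.

**Theorem 17.** *When $k=m$, MaxMinSingularValue can be approximated within $O(t(k))$, and MinSingularSubset can be approximated within $O(\sqrt k\,t(k))$.*

**Proof.** Let $\sigma^*$ be the optimum of MaxMinSingularValue. The indicator vector of an optimal basis is feasible in Step 1, so Theorem 16 gives $\sigma_k(A')\ge\sigma^*/2$. By Theorem 2, $A'$ contains $k$ columns with smallest singular value at least $\sigma_k(A')/t(4k)$. They are independent, and hence they are distinct columns of $A$. Therefore

$$\sigma^*\le2\sigma_k(A')\le2t(4k)\,\sigma^*,$$

and $t(4k)=O(t(k))$ by Lemma 3.

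Let $\kappa^*$ be the optimal condition number. For each column norm $\tau$ such that the columns of norm at most $\tau$ span $\mathbb R^k$, let $\sigma^*_\tau$ be the optimum of MaxMinSingularValue on those columns. A basis whose longest column has norm $\tau$ satisfies $\tau\le\sigma_1\le\sqrt k\,\tau$. Hence

$$\min_\tau\frac\tau{\sigma^*_\tau}\le\kappa^*\le\sqrt k\,\min_\tau\frac\tau{\sigma^*_\tau}.$$

Running Estimate for each $\tau$ gives the result. □

## 4. Discussion

Our reductions use a badly conditioned projector as a black box. They identify the approximation thresholds with $t$, but they do not determine $t$ or settle the GTZ conjecture. Any better lower bound on $t$ strengthens Theorems 9, 11 and 13 without further work.

The upper bounds in Theorem 17 approximate the optimal value. To return a basis, one must also carry out the selection of Theorem 2 on $4k$ columns. A polynomial time procedure with guarantee $p(N)$ in place of $t(N)$ yields bases within $O(p(4k))$ and $O(\sqrt k\,p(4k))$ of optimal. Strong rank revealing QR [13] gives $O(k)$ and $O(k^{3/2})$. A constructive proof of the GTZ conjecture would give $O(\sqrt k)$ and $O(k)$, and by our results these would be essentially optimal.

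Some questions remain open:

- For $k<m$, the upper bound $t(n)$ for MaxMinSingularValue is essentially tight as a function of $n$. Can the factor $O(t(k))$ also be achieved in this case?
- Does the polynomial gap in Theorem 8 persist when case (a) promises an exactly orthonormal basis, as in the reduction of [4]?
- Is MinSingularSubset NP-hard to approximate within $k^{1-\epsilon}$? Our proof of this factor needs ETH.
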